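# NO INTEREST ON OLD MISTAKES: EXACT WORST-CASE REGRET TRANSFER IN REGRET-BASED POST-TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret-minimization fine-tuning (RMFT) repeatedly trains a policy on the best fraction $\alpha$ of its own trajectories. The existing guarantee for $J$ iterations multiplies early imitation errors by as much as $\alpha^{-(J-1)}$, so it soon becomes vacuous. Under the same hypotheses, we determine the exact worst-case regret for every initial accessibility profile, every error sequence, and every $J$. Errors accumulate only linearly in $J$. We also find the exact worst case with $L$ rollouts per scenario. When the initial regret quantiles scale as $u^{1/\beta}$, the cost of sampling improves from $L^{-1/(2\beta+2)}$ to the optimal $L^{-1/\beta}$ and does not grow with $J$. Finally, for imitation errors bounded in KL divergence in each scenario, we prove a sharp threshold at $\log(1/\alpha)$. Below it, the long-run worst-case regret has an explicit value. Above it, the policy can lose all its reward.

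## 1 INTRODUCTION

A language model can learn to make decisions from its own experience. In RMFT (Park et al. (2025)), the model plays each training scenario several times, keeps the rollouts of lowest regret, and is fine-tuned to imitate them. Imitation is imperfect, and each imperfect policy generates the data for the next iteration.

Anonymous (2027), which we call the *source paper*, analyzes this loop through two inputs. The accessibility profile $A_0(u)$ is the $u$-quantile of initial regret, averaged over scenarios. The residual $d_j$ is the average Wasserstein distance between the selected and deployed regret laws at iteration $j$. Its main theorem bounds the final expected regret by

$$r_J\le \frac1{\alpha^J}\int_0^{\alpha^J}A_0(u)\,du+\sum_{j=0}^{J-1}\alpha^{-(J-1-j)}d_j. \tag{1}$$

The experiments in that paper use $\alpha=0.1$ and $J=50$, for which the first residual is multiplied by $10^{49}$. The factor $1/\alpha$ is the true Lipschitz constant of one selection step, so a better constant cannot repair the argument. We therefore ask: *How much regret can a given sequence of imitation errors actually cause?*

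We answer this question in three settings. First, we replace (1) by a formula that is attained for all values of its inputs. Second, we characterize the worst case under finite sampling, and give explicit moment bounds and time-uniform probability bounds. Third, we treat errors in KL divergence, the quantity that supervised fitting minimizes. Table 1 compares the resulting rates.

**Table 1:** Regret for $A_0(u)=u^{1/\beta}$, capped at one, up to constants depending on $\alpha$ and $\beta$. Each entry in the last column has a matching lower bound. In the second row, the earlier bound holds with high probability (logarithms omitted) and ours is in expectation.

| Information about the errors | Source paper | This paper |
|---|---|---|
| $d_j\le b$ | $\alpha^{J/\beta}+\alpha^{-J}b$ | $\alpha^{J/\beta}+b^{1/(\beta+1)}+Jb$ |
| $L$ rollouts, fit and score errors $\le b$ | $\alpha^{J/\beta}+\alpha^{-J}(b+L^{-1/2})$ | $\alpha^{J/\beta}+L^{-1/\beta}+b^{1/(\beta+1)}+Jb$ |
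| Average KL $\le\kappa$ | $\alpha^{J/\beta}+\alpha^{-J}\sqrt\kappa$ | $\alpha^{J/\beta}+\kappa^{1/(\beta+1)}+J\kappa$ |
| KL $\le\kappa<\log(1/\alpha)$ in each scenario, $J\to\infty$ | vacuous | $\kappa^{1/\beta}+\kappa$ |

### 1.1 Related Work

#### 1.1.1 Guarantees for Iterated Self-Training

The source paper is the closest work, and we adopt its model, residuals, and accessibility profile. Iterated best-of-$N$ distillation is studied by Sessa et al. (2025) and Yang et al. (2024). Cheng et al. (2026) prove convergence of idealized rank-based updates, and de Vries et al. (2026) analyze the risk preferences induced by top-$k$ filters.

Huang et al. (2024) give coverage-based guarantees for self-improvement. Liu et al. (2026a) bound the reward of realizable, fixed-threshold filtering by iterating a scalar map. Huang et al. (2026) give sufficient KL tolerances for post-training that scale with coverage, and Ng & Dodgson (2026) propagate Wasserstein errors through a contractive buffer update. Elite selection is not a contraction. To our knowledge, its exact worst case under imperfect imitation has not been determined before.

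#### 1.1.2 Selection Dynamics and Distributional Robustness

RMFT is related to the cross-entropy method (Rubinstein (1999)), for which Akimoto & Ollivier (2013) prove monotone quantile improvement under maximum-likelihood updates. Several ideas in our proofs have precedents.

- Tracking the mass beyond each fitness level underlies level-based analysis (Corus et al. (2018)).
- The requirement that selection pressure times copying fidelity exceed one is the classical error threshold (Eigen (1971); Lehre (2010)). Theorem 4.1 gives a version for arbitrary KL perturbations.
- Lemma 3.1 is motivated by moment duality for Wright–Fisher models with selection (Krone & Neuhauser (1997)).
- Lagrangian duality for one Wasserstein perturbation is standard (Gao & Kleywegt (2016); Blanchet & Murthy (2019)), and one-step worst cases of distortion functionals are known (Liu et al. (2026b)). Our problem alternates such perturbations with selection and resampling.
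- Inverting the binary KL divergence is familiar from confidence bounds (Garivier & Cappé (2011)).

## 2 POLICIES, SELECTION, AND REGRET THRESHOLDS

### 2.1 Scenario-wise selection

A scenario $s$ is drawn from a law $\rho$. The policy at iteration $j$ induces a trajectory law $P_j^s$, and every trajectory has a normalized regret in $[0,1]$. All spaces are standard Borel. Let $\nu_j^s$ be the regret law, $F_j^s$ its CDF, and $r_j$ its mean averaged over $s$. With $q_u(\nu)=\inf\{r:F_\nu(r)\ge u\}$, define

$$A_0(u)=\mathbb E_s\,q_u(\nu_0^s),\qquad C(u)=\frac1u\int_0^uA_0(v)\,dv,\qquad 0<u\le1.$$

Fix $\alpha\in(0,1)$. The elite law $\mathsf T_\alpha P$ is the normalized restriction of $P$ to its lowest-regret fraction $\alpha$, with ties split at random. Its effect on regret laws is denoted $\mathsf B_\alpha$, and

$$F_{\mathsf B_\alpha\nu}=\sigma\circ F_\nu,\qquad \sigma(p)=\min\{p/\alpha,1\}.$$

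Writing $W_1(\nu,\nu')=\int_0^1|F_\nu-F_{\nu'}|$, we measure imitation error by

$$d_j=\mathbb E_s\,W_1(\nu_{j+1}^s,\mathsf B_\alpha\nu_j^s),\qquad \kappa_j^s=D_{\rm KL}(\mathsf T_\alpha P_j^s\,\|\,P_{j+1}^s).$$

No other assumption is made about how the next policy is fitted. Throughout, $J\ge1$. To state rates we use the envelope

$$A_0(u)\le r_{\rm acc}+Ku^{1/\beta}\qquad(0<u\le1), \tag{2}$$

where $K,\beta>0$ and $r_{\rm acc}\ge0$. An envelope valid only for $u\le u_0$ gives (2) after replacing $K$ by $\max\{K,u_0^{-1/\beta}\}$.

### 2.2 A reduction to one probability

Draw $S\sim\rho$ and an independent threshold $U\sim\mathrm{Unif}(0,1)$, and write $\langle\cdot\rangle$ for the average over $(S,U)$. We track the probability of meeting the threshold,

$$p_j=F_j^S(U).$$

Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws.

**Lemma 2.1 (Threshold representation).** *For every policy sequence and $u\in(0,1]$,*

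$$r_j=\langle1-p_j\rangle,\qquad d_j=\langle|p_{j+1}-\sigma(p_j)|\rangle,\qquad \mathrm{kl}(\sigma(p_j)\|p_{j+1})\le\kappa_j^S,$$

$$A_0(u)=\langle\mathbf 1\{p_0<u\}\rangle,\qquad C(u)=\langle(1-p_0/u)_+\rangle.$$

In particular, the profile $A_0$ determines the law of $p_0$.

The reduction loses nothing in the worst case. The profile is nondecreasing and left-continuous, so it is the quantile function of a law on $[0,1]$, whose CDF we denote by $\bar F$. Define the *two-armed environment* as follows. The scenario is uniform on $(0,1)$ and is observed. There is one round, and the two arms pay one and zero. A policy is any measurable function $\pi_j(s)$ giving the probability of the better arm.

In this environment $p_j=\pi_j(S)$, and the KL inequality in Lemma 2.1 is an equality. The initial policy $\pi_0=\bar F$ has profile $A_0$, since $\bar F(s)<u$ exactly when $s<A_0(u)$.

## 3 FROM IMITATION ERRORS TO WORST-CASE REGRET

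This section treats Wasserstein residuals, first for population selection and then for finite batches. All proofs are in Appendices A–C.

### 3.1 The exact finite-iteration guarantee

Define the weights

$$w_j(u)=\max\{1,\alpha^{j+1}/u\}.$$

**Theorem 3.1 (Exact regret transfer).** *Every policy sequence satisfies*

$$r_J\le C(u)+\sum_{j=0}^{J-1}w_j(u)\,d_j\qquad\text{for all }u\in[\alpha^J,1]. \tag{3}$$

*For every profile $A_0$ and all $b_0,b_1,\ldots\ge0$, the largest regret compatible with $A_0$ and the constraints $d_j\le b_j$ is*

$$V_J(b)=\min\Big\{1,\ \min_{\alpha^J\le u\le1}\Big[C(u)+\sum_{j=0}^{J-1}w_j(u)\,b_j\Big]\Big\}. \tag{4}$$

*One policy sequence in the two-armed environment attains $V_J(b)$ for all $J$ simultaneously.*

Bound (1) is the endpoint $u=\alpha^J$ of (3). For general $u$, the bound follows the best fraction $u$ of the initial trajectories. Errors are amplified only during the iterations that selection needs to expand this fraction to the whole population. Every later error has weight one.

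**Corollary 3.1 (Linear accumulation).** *Under (2), if $d_j\le b\le1$ for all $j$, then*

$$r_J\le r_{\rm acc}+K\alpha^{J/\beta}+\Big(K+\frac\alpha{1-\alpha}\Big)b^{1/(\beta+1)}+Jb.$$

*For $A_0(u)=u^{1/\beta}$, the worst case has order $\min\{1,\alpha^{J/\beta}+b^{1/(\beta+1)}+Jb\}$.*

Bound (1) also reaches order $b^{1/(\beta+1)}$, but only within a bounded number of iterations of a stopping time that depends on $b$ and $\beta$. Corollary 3.1 shows that this order is optimal and that it persists for order $b^{-\beta/(\beta+1)}$ iterations.

### 3.2 Finite batches and inexact scores

Let $\rho$ be uniform on $M$ scenarios, let $1\le k<L$, and put $\alpha=k/L$ and $L_*=L-k+1$. The initial policy is fixed. Given the past, iteration $j$ draws $L$ i.i.d. rollouts in each scenario, with regrets $R_{j,s,\ell}$. They receive arbitrary scores $Z_{j,s,\ell}$, and the $k$ with lowest scores are kept. Let $\tilde\nu_j^s$ be the empirical law of their true regrets. We combine the source paper's fit and score errors into

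$$\varepsilon_j=\frac1M\sum_sW_1(\nu_{j+1}^s,\tilde\nu_j^s)+\frac1{\alpha ML}\sum_{s,\ell}|Z_{j,s,\ell}-R_{j,s,\ell}|.$$

The source paper adds a sampling error of order $L^{-1/2}$ to every residual. The next inequality lets us avoid that charge.

**Lemma 3.1 (Moments under top-$k$ selection).** *If $N\sim\mathrm{Binomial}(L,p)$, then for every real $n\in[1,L_*]$,*

$$\mathbb E(1-N/k)_+^n\le(1-p)^{nL/(n+k-1)}.$$

For $x>0$ define $D(x)=\langle(1-p_0)^{1/x}\rangle$. This function is nondecreasing and is determined by $A_0$. For an integer $n$, $D(1/n)$ is the expected regret of the best of $n$ initial rollouts. Below, $\|\cdot\|_\gamma$ is the $L^\gamma$ norm over the training randomness.

**Theorem 3.2 (Finite-sample transfer).** *Fix $u\in(0,1]$ and $\gamma\in[1,L_*]$. Whenever $\alpha^J\le u$,*

$$\|r_J\|_\gamma\le D\Big(u+\frac\gamma{L_*}\Big)+\sum_{j=0}^{J-1}w_j(u)\,\|\varepsilon_j\|_\gamma. \tag{5}$$

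*Suppose also that the batches of different scenarios are independent given the past. Fix $\xi>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $J$ with $\alpha^J\le u$,*

$$r_J\le\frac{\xi}{\log(1+\xi)}\Big[D\Big(u+\frac\gamma{L_*}\Big)+\sum_{j=0}^{J-1}w_j(u)\,\varepsilon_j+\frac{\log(1/\delta)}{\xi\gamma M}\Big]. \tag{6}$$

The weights are those of the population theorem, and the cost of sampling is paid once. With zero fit and score errors, (5) says that RMFT is asymptotically at least as good in expectation as taking the best of $L-k+1$ initial rollouts. It cannot beat the best of $L$, because it then only reproduces regret values from its first batch.

### 3.3 The exact worst case with finite batches

For $\lambda\in[0,\infty)^J$, define functions on $[0,1]$ backwards by

$$h_J(p)=p,\qquad g_j(p)=\min\{h_{j+1}(p),\lambda_jp\},\qquad h_j(p)=\mathbb E\,g_j(\min\{N/k,1\}),$$

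where $N\sim\mathrm{Binomial}(L,p)$. Put $\Lambda(\lambda)=1-\langle h_0(p_0)\rangle$.

**Theorem 3.3 (Exact finite-sample value).** *Fix $A_0,k,L$ and $b_0,\dots,b_{J-1}>0$. Over all environments and possibly randomized fitting rules with profile $A_0$ and $\mathbb E\varepsilon_j\le b_j$,*

$$\sup\mathbb E\,r_J=\min_{\lambda\ge0}\Big[\Lambda(\lambda)+\sum_{j=0}^{J-1}\lambda_jb_j\Big]\ \ge\ \max\{V_J(b),D(1/L)\}. \tag{7}$$

The lower bound uses one scenario, exact scores, and actions indexed by $[0,1]$. Finitely many actions suffice when $A_0$ takes finitely many values.

**Corollary 3.2 (Optimal batch-size dependence).** *Under (2), if $\mathbb E\varepsilon_j\le b$ for all $j$, where $0<b\le1$, then*

$$\mathbb E\,r_J\le r_{\rm acc}+c\big(\alpha^{J/\beta}+L^{-1/\beta}+b^{1/(\beta+1)}\big)+Jb,$$

*with $c=c(K,\alpha,\beta)$. For $A_0(u)=u^{1/\beta}$ and $r_{\rm acc}=0$, this rate, capped at one, is optimal up to constants.*

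With negligible fit and score errors, excess regret $\epsilon$ thus needs order $\epsilon^{-\beta}$ rollouts per scenario and iteration. The source paper's guarantee needs at least order $\epsilon^{-2\beta-2}$, even at its best stopping time.

## 4 LIKELIHOOD ERRORS, THRESHOLDS, AND INFORMATION

The source paper converts KL error into $d_j$ by Pinsker's inequality. Working with KL directly gives faster rates. Define

$$\psi_\kappa(p)=\min\{p'\in[0,1]:\mathrm{kl}(\sigma(p)\|p')\le\kappa\}.$$

**Theorem 4.1 (A sharp error threshold).** *Fix $A_0$, and suppose $\kappa_j^s\le\kappa_j<\infty$ for almost every $s$.*

*(a) The largest possible value of $r_J$ is $1-\langle\psi_{\kappa_{J-1}}\circ\dots\circ\psi_{\kappa_0}(p_0)\rangle$.*

*(b) If $\kappa_j\le\log(1/\alpha)$ for $j\le J-2$, then*

$$r_J\le1-e^{-\kappa_{J-1}}\big[1-A_0(\min\{\alpha,v^2\})\big],\qquad v=\alpha^{J/2}+\sum_{j=0}^{J-2}\alpha^{(j+1)/2}\sqrt{\kappa_j}. \tag{8}$$

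*(c) Let $\kappa_j=\kappa$ for all $j$. If $0<\kappa<\log(1/\alpha)$, the equation $\mathrm{kl}(z/\alpha\|z)=\kappa$ has a unique root $z_\kappa\in(0,\alpha)$, and*

$$\frac{\alpha\kappa}{\log(1/\alpha)}\le z_\kappa\le\frac{\alpha\kappa}{\log(1/\alpha)-1+\alpha}.$$

*If $A_0$ is continuous at $z_\kappa$, the value in (a) converges as $J\to\infty$ to*

$$1-e^{-\kappa}\big[1-A_0(z_\kappa)\big].$$

*If $\kappa>\log(1/\alpha)$, the value in (a) converges to one for every profile.*

The threshold has a direct interpretation. Since $d\mathsf T_\alpha P/dP\le1/\alpha$, leaving the policy unchanged already gives $\kappa_j^s\le\log(1/\alpha)$. Bound (8) therefore applies to any fitting rule that does not lower the population log-likelihood of the elite data in any scenario.

If only the average $\bar\kappa_j=\mathbb E_s\kappa_j^s$ is controlled, a fitting rule can sacrifice new scenarios at each iteration, and a linear term returns.

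**Theorem 4.2 (Averaged likelihood error).** *For every $u\in(\alpha^J,1]$,*

$$r_J\le A_0(u)+\bar\kappa_{J-1}+\frac{\sum_{j=0}^{J-2}\bar\kappa_j}{\log(1/\alpha)}+\left(\frac{\sum_{j=0}^{J-2}\alpha^{(j+1)/2}\sqrt{\bar\kappa_j}}{\sqrt u-\alpha^{J/2}}\right)^2. \tag{9}$$

*Under (2), if $\bar\kappa_j\le\kappa\le1$ for all $j$, then*

$$r_J\le r_{\rm acc}+c\big(\alpha^{J/\beta}+\kappa^{1/(\beta+1)}+J\kappa\big),$$

*with $c=c(K,\alpha,\beta)$. For $A_0(u)=u^{1/\beta}$ and $r_{\rm acc}=0$, this rate, capped at one, is optimal up to constants.*

The source paper's likelihood assumptions bound $\bar\kappa_j$ by a sum of approximation, generalization, and optimization errors. Theorem 4.2 therefore applies under those same assumptions.

### 4.1 Tightness under noisy observations

Consider the model of Proposition 4.2 in the source paper. A uniform hidden bit is observed after being flipped with probability $\eta\in(0,1/2)$, and the agent earns one for guessing it. Training starts from the uniform policy and uses $\alpha\le1/2$ and exact population maximum likelihood. That proposition shows that the iterates are symmetric in the two scenarios, that $r_j$ decreases from $1/2$ to $\eta$, and that $d_j=r_{j+1}$. Bound (1) therefore diverges exponentially on this example.

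**Proposition 4.1.** *In this model, (8) applies with the actual KL errors, and its right side lies between $r_J$ and $r_{J-1}$. In particular, it converges to the true limit $\eta$.*

## 5 NUMERICAL COMPARISON

Table 2 evaluates the bounds at the source paper's training budget: $J=M=50$, $L=200$, and $k=20$. We use the illustrative profile $A_0(u)=u$, for which $C(u)=u/2$ and $D(x)=x/(1+x)$. The entries are evaluations of formulas, and no model was trained. In every row, the corresponding bound of the source paper exceeds $10^{45}$.

**Table 2:** Upper bounds on normalized regret after 50 iterations.

| Assumption | Result used | Bound |
|---|---|---|
| $d_j\le10^{-3}$ | (4) | $0.064$ |
| $\varepsilon_j=0$, in expectation | (5), $\gamma=1$, $u=\alpha^J$ | $0.0055$ |
| $\varepsilon_j\le10^{-3}$, in expectation | (5), $\gamma=1$, $u=0.01$ | $0.075$ |
| $\varepsilon_j\le10^{-3}$, with probability $0.95$ | (6), $\gamma=3$, $u=0.01$, $\xi=0.5$ | $0.154$ |
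| $\kappa_j^s\le0.1$ | (8) | $0.115$ |

## 6 CONCLUSION

We determined the worst regret that RMFT can incur given its initial profile and its imitation errors. Wasserstein errors accumulate linearly, sampling is paid for once, and scenario-wise KL errors below $\log(1/\alpha)$ admit a bound that is uniform in time.

Like (1), these results are conditional on the residuals. Their optimality refers to all fitting rules with the stated errors, and a particular optimizer may do better. Bounding the residuals of neural fine-tuning remains open.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## SUPPLEMENTARY MATERIAL

Appendix A proves the population results, Appendix B the finite-sample results, and Appendix C the likelihood results.

## A POPULATION TRANSFER

### A.1 The threshold representation

*Proof of Lemma 2.1.* The mean of a law on $[0,1]$ is $\int_0^1(1-F)$, which gives the formula for $r_j$. The formula for $d_j$ follows from the definition of $W_1$. The KL inequality is data processing applied to the event that regret is at most $r$.

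By right-continuity, $F_\nu(r)<u$ exactly when $r<q_u(\nu)$. Integrating over $r$ and $s$ gives the formula for $A_0$. Finally, $(1-p/u)_+=u^{-1}\int_0^u\mathbf 1\{p<v\}\,dv$, which gives the formula for $C$. □

### A.2 Proof of the exact transfer theorem

**Upper bound.** Fix $u\in[\alpha^J,1]$ and set $u_j=\min\{1,u/\alpha^j\}$. Then

$$u_0=u,\qquad u_J=1,\qquad \alpha u_{j+1}\le u_j,\qquad 1/u_{j+1}=w_j(u). \tag{10}$$

Let $f_j(p)=(1-p/u_j)_+$. Since $u_{j+1}\le1$,

$$f_{j+1}(\sigma(p))=\Big(1-\frac p{\alpha u_{j+1}}\Big)_+\le f_j(p).$$

The function $f_{j+1}$ is $w_j(u)$-Lipschitz, so Lemma 2.1 gives

$$\langle f_{j+1}(p_{j+1})\rangle\le\langle f_j(p_j)\rangle+w_j(u)d_j.$$

Sum over $j<J$, using $\langle f_0(p_0)\rangle=C(u)$ and $\langle f_J(p_J)\rangle=r_J$. This proves (3). Since also $r_J\le1$, we have $r_J\le V_J(b)$.

**Attainment.** Work in the two-armed environment. Put $G_j=\min\{\bar F/\alpha^j,1\}$, so that $\sigma\circ G_j=G_{j+1}$. Define $c_0=0$ and

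$$c_{j+1}=\max\Big\{c\in[c_j,1]:\int_{c_j}^cG_{j+1}(s)\,ds\le b_j\Big\},\qquad \pi_j(s)=G_j(s)\mathbf 1\{s>c_j\}.$$

This sequence starts at $\bar F$, does not depend on $J$, and has $d_j=\int_{c_j}^{c_{j+1}}G_{j+1}\le b_j$.

If $c_J=1$, then $r_J=1\ge V_J(b)$. Otherwise, maximality of the $c_{j+1}$ gives $d_j=b_j$ for all $j<J$. Define $t(s)=\alpha^{j+1}$ on $(c_j,c_{j+1}]$ for $j<J$, and $t(s)=\alpha^J$ on $(c_J,1)$. Let $I_s$ be the closed interval with endpoints $\bar F(s)$ and $t(s)$.

The function $\bar F$ is nondecreasing and $t$ is nonincreasing. For $s<s'$, therefore,

$$\min I_s\le\bar F(s)\le\bar F(s')\le\max I_{s'},\qquad \min I_{s'}\le t(s')\le t(s)\le\max I_s.$$

Thus any two of these intervals meet, and each meets $[\alpha^J,1]$ at $t(s)$. Pairwise intersecting compact intervals have a common point. Hence some $u\in[\alpha^J,1]$ lies in every $I_s$.

Checking the two cases $\bar F(s)\le u\le t(s)$ and $t(s)\le u\le\bar F(s)$ gives

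$$\max\{1,t(s)/u\}\,\min\{\bar F(s)/t(s),1\}=\min\{\bar F(s)/u,1\}.$$

Integrate over $s$. On the left, $(c_j,c_{j+1}]$ contributes $w_j(u)b_j$, and $(c_J,1)$ contributes $1-r_J$. The right side integrates to $1-C(u)$. Therefore $r_J=C(u)+\sum_jw_j(u)b_j\ge V_J(b)$. □

### A.3 Rates

*Proof of Corollary 3.1.* Take $u=\max\{\alpha^J,b^{\beta/(\beta+1)}\}$. Then $C(u)\le r_{\rm acc}+K\alpha^{J/\beta}+Kb^{1/(\beta+1)}$, and

$$b\sum_{j<J}w_j(u)\le Jb+\frac{\alpha b}{(1-\alpha)u}\le Jb+\frac{\alpha}{1-\alpha}b^{1/(\beta+1)}. \tag{11}$$

This proves the upper bound.

For $A_0(u)=u^{1/\beta}$, the bracket in (4) is at least each of $\frac\beta{\beta+1}u^{1/\beta}$, $\alpha b/u$, and $Jb$. The first is at least $\frac\beta{\beta+1}\alpha^{J/\beta}$. Also $\max\{u^{1/\beta},b/u\}\ge b^{1/(\beta+1)}$ for every $u$. These facts give the matching lower bound. □

## B FINITE SAMPLES

### B.1 The moment inequality

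*Proof of Lemma 3.1.* Let $f(i)=(1-i/k)_+^n$, $\phi(p)=\mathbb Ef(N)$, and $m=nL/(n+k-1)$. Differentiating the binomial sum gives

$$(1-p)\phi'(p)=-\mathbb E\big[(L-N)(f(N)-f(N+1))\big].$$

For $i<k$, put $x=k-i\in[1,k]$. Then

$$\frac{f(i+1)}{f(i)}=\Big(1-\frac1x\Big)^n\le\frac{x-1}{x-1+n}.$$

For $x=1$ both sides vanish. For $x>1$ this is Bernoulli's inequality applied to $(1+\frac1{x-1})^n$. Consequently,

$$(L-i)(f(i)-f(i+1))\ge n\,\frac{x+L-k}{x+n-1}\,f(i)\ge mf(i).$$

The last step holds because $n-1\le L-k$, so the fraction is smallest at $x=k$. For $i\ge k$, the two outer expressions are zero.

Thus $(1-p)\phi'\le-m\phi$, and $\phi(p)(1-p)^{-m}$ is nonincreasing on $[0,1)$. Since $\phi(0)=1$ and $\phi(1)=0$, the claim follows. □

### B.2 Score perturbations

In one batch, let $I$ be the selected index set. Let $I^*$ index $k$ smallest true regrets, and let $\nu^*$ be their empirical law. The $i$th smallest regret in $I$ is at least the $i$th smallest in $I^*$, so the Wasserstein distance equals the difference of means. Since $\sum_IZ_\ell\le\sum_{I^*}Z_\ell$,

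$$\begin{aligned}k\,W_1(\tilde\nu,\nu^*)&=\sum_IR_\ell-\sum_{I^*}R_\ell\\&\le\sum_{I\setminus I^*}(R_\ell-Z_\ell)+\sum_{I^*\setminus I}(Z_\ell-R_\ell)\le\sum_\ell|Z_\ell-R_\ell|.\end{aligned}$$

Write $F_j^{*s}$ for the CDF of $\nu^*$ at iteration $j$ in scenario $s$, and put $p_j^*=F_j^{*S}(U)$. The triangle inequality gives

$$\langle|p_{j+1}-p_j^*|\rangle\le\varepsilon_j. \tag{12}$$

Let $\mathcal F_j$ be the history just before the batches of iteration $j$ are drawn. For fixed $(s,r)$, conditionally on $\mathcal F_j$,

$$F_j^{*s}(r)=\min\{N/k,1\}\quad\text{with}\quad N\sim\mathrm{Binomial}(L,F_j^s(r)). \tag{13}$$

### B.3 Moment and probability bounds

*Proof of Theorem 3.2.* Let $u_j=\min\{1,u/\alpha^j\}$ and define

$$x_*=\gamma/L_*,\qquad x_j=x_*+(1-x_*)u_j,\qquad n_j=1/x_j.$$

Then $1\le n_j\le L_*/\gamma$, and $n_{j+1}\le w_j(u)$ because $x_{j+1}\ge u_{j+1}$. Also $x_0\le u+\gamma/L_*$, and $n_J=1$ whenever $\alpha^J\le u$.

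Apply Lemma 3.1 to (13) with exponent $\gamma n_{j+1}\in[1,L_*]$:

$$\mathbb E\big[(1-F_j^{*s}(r))^{\gamma n_{j+1}}\mid\mathcal F_j\big]^{1/\gamma}\le(1-F_j^s(r))^{m},\qquad m=\frac{n_{j+1}L}{\gamma n_{j+1}+k-1}.$$

Put $a=(k-1)/L<\alpha$, so that $\gamma/L=(1-a)x_*$. Since $\alpha u_{j+1}\le u_j$,

$$\frac1m=(1-a)x_*+ax_{j+1}=x_*+a(1-x_*)u_{j+1}\le x_j.$$

Hence $m\ge n_j$. Define

$$y_j^s=\int_0^1(1-F_j^s(r))^{n_j}dr,\qquad y_j^{*s}=\int_0^1(1-F_j^{*s}(r))^{n_{j+1}}dr.$$

Minkowski's integral inequality gives the first bound below. The second follows from (12), because $(1-p)^{n_{j+1}}$ is $n_{j+1}$-Lipschitz:

$$\mathbb E[(y_j^{*s})^\gamma\mid\mathcal F_j]^{1/\gamma}\le y_j^s,\qquad \frac1M\sum_s|y_{j+1}^s-y_j^{*s}|\le w_j(u)\varepsilon_j. \tag{14}$$

Let $y_j=M^{-1}\sum_sy_j^s$. Conditional Minkowski over $s$, followed by the triangle inequality in $L^\gamma$, yields

$$\|y_{j+1}\|_\gamma\le\|y_j\|_\gamma+w_j(u)\|\varepsilon_j\|_\gamma.$$

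Since $y_0\le D(u+\gamma/L_*)$ and $y_J=r_J$, this proves (5).

For (6), define

$$Y_j=\prod_s(1+\xi y_j^s)^\gamma\,\exp\Big(-\xi\gamma M\sum_{i<j}w_i(u)\varepsilon_i\Big).$$

The function $\log(1+\xi y)$ is $\xi$-Lipschitz on $[0,1]$. The second part of (14) therefore gives

$$Y_{j+1}\le Y_j\prod_s\Big(\frac{1+\xi y_j^{*s}}{1+\xi y_j^s}\Big)^\gamma.$$

Given $\mathcal F_j$, the factors are independent, since each depends only on the true regrets of one batch. Each has conditional mean at most one, by Minkowski and the first part of (14). So $(Y_j)$ is a nonnegative supermartingale.

By Ville's inequality, $\sup_jY_j\le Y_0/\delta$ with probability at least $1-\delta$. Take logarithms and use $y\log(1+\xi)\le\log(1+\xi y)\le\xi y$ for $y\in[0,1]$. On that event, for every $J$,

$$\gamma M\log(1+\xi)\,y_J\le\xi\gamma M\Big(y_0+\sum_{j<J}w_j(u)\varepsilon_j\Big)+\log\frac1\delta.$$

This gives (6) whenever $\alpha^J\le u$. □

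### B.4 The exact value and its order

*Proof of Theorem 3.3.* The Bernstein polynomial of a nondecreasing concave sequence is nondecreasing and concave. By backward induction, every $h_j$ and $g_j$ is nondecreasing, concave, and zero at zero.

The function $p'\mapsto h_{j+1}(p')+\lambda_j|p'-p|$ is nondecreasing on $[p,1]$ and concave on $[0,p]$. Its minimum is therefore attained at $p$ or at $0$:

$$\min_{p'\in[0,1]}\big[h_{j+1}(p')+\lambda_j|p'-p|\big]=g_j(p). \tag{15}$$

**Upper bound.** By (12), (15), and (13),

$$\mathbb E\langle h_{j+1}(p_{j+1})\rangle+\lambda_j\mathbb E\varepsilon_j\ge\mathbb E\langle g_j(p_j^*)\rangle=\mathbb E\langle h_j(p_j)\rangle.$$

Summing over $j$ gives

$$\mathbb Er_J-\sum_j\lambda_j\mathbb E\varepsilon_j\le\Lambda(\lambda). \tag{16}$$

**Equality in (16).** Use one scenario and one round, with action $a\in[0,1]$ paying $1-a$. A policy is then an arbitrary regret law. Start from $\bar F$ and use exact scores. For $0\le r<1$, set

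$$F_{j+1}(r)=F_j^*(r)\,\mathbf 1\{h_{j+1}(F_j^*(r))\le\lambda_jF_j^*(r)\},$$

and set $F_{j+1}(1)=1$. This is a CDF, because $h_{j+1}(p)/p$ is nonincreasing and $F_j^*$ is a right-continuous step function. It introduces no new support point other than possibly $1$. The rule attains (15) at every $r<1$ and makes (12) an equality, so it attains (16).

**Duality.** For $b'\in[0,\infty)^J$, let $\Phi(b')$ be the supremum of $\mathbb Er_J$ in this environment, with exact scores, subject to $\mathbb E\varepsilon_j\le b'_j$. Copying the selected law is always feasible, so $\Phi$ takes values in $[0,1]$. It is nondecreasing. It is also concave, because two fitting rules can be mixed by an initial coin toss.

Hence $\Phi$ has a supergradient $\lambda\ge0$ at the interior point $b$. Let $b'$ be the vector of expected errors of the rule attaining (16) for this $\lambda$. Then

$$\Lambda(\lambda)\le\Phi(b')-\lambda\cdot b'\le\Phi(b)-\lambda\cdot b.$$

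Together with (16), this proves the equality in (7).

**The two lower bounds.** Under the copying rule, every later law is supported on regret values from the first batch. So $\mathbb Er_J\ge\int_0^1(1-\bar F)^L=D(1/L)$.

Next, Jensen's inequality gives $h_j(p)\le g_j(\sigma(p))$. For the population sequence attaining $V_J(b)$, (15) then implies

$$\langle h_{j+1}(p_{j+1})\rangle+\lambda_jb_j\ge\langle g_j(\sigma(p_j))\rangle\ge\langle h_j(p_j)\rangle.$$

Summing gives $V_J(b)\le\Lambda(\lambda)+\lambda\cdot b$ for every $\lambda\ge0$. □

*Proof of Corollary 3.2.* Let $X$ have survival function $(1-t)^{1/x}\le e^{-t/x}$ on $[0,1]$, independently of $(S,U)$. By Lemma 2.1,

$$D(x)=\mathbb P(p_0<X)=\mathbb EA_0(X)\le r_{\rm acc}+K\,\Gamma(1+1/\beta)\,x^{1/\beta}.$$

Apply (5) with $\gamma=1$ and $u=\max\{\alpha^J,b^{\beta/(\beta+1)}\}$. Then (11) and $L_*\ge(1-\alpha)L$ give the upper bound.

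For $A_0(u)=u^{1/\beta}$,

$$D(1/L)\ge A_0\Big(\frac1{2L}\Big)\Big(1-\frac1{2L}\Big)^L\ge\frac12(2L)^{-1/\beta}.$$

Combining this with (7) and Corollary 3.1 gives the lower bound. □

## C LIKELIHOOD RESIDUALS

### C.1 Proof of the threshold theorem

For $q>0$, the function $p'\mapsto\mathrm{kl}(q\|p')$ decreases strictly from infinity to zero on $(0,q]$. Thus, for $p>0$, $\psi_\kappa(p)$ is the unique solution of $\mathrm{kl}(\sigma(p)\|p')=\kappa$ in $(0,\sigma(p)]$, and it depends continuously on $p$. Continuity at zero follows from $0\le\psi_\kappa\le\sigma$.

Since $\mathrm{kl}(q\|p')$ increases in $q$ for $q\ge p'$, the map $\psi_\kappa$ is nondecreasing. For $p\ge\alpha$ it equals $e^{-\kappa}$.

**Part (a).** Lemma 2.1 gives $p_{j+1}\ge\psi_{\kappa_j}(p_j)$, and monotonicity gives the upper bound. In the two-armed environment, $\pi_{j+1}=\psi_{\kappa_j}\circ\pi_j$ attains it.

**Part (b).** Fix $(S,U)$. We claim that

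$$p_0\ge\min\{\alpha,v^2\}\quad\Longrightarrow\quad p_J\ge e^{-\kappa_{J-1}}. \tag{17}$$

If $p_j\ge\alpha$ and $j\le J-2$, then $p_{j+1}\ge e^{-\kappa_j}\ge\alpha$. So if $p_j\ge\alpha$ for some $j\le J-1$, then $p_{J-1}\ge\alpha$, and the conclusion of (17) follows.

Suppose instead that $p_j<\alpha$ for all $j\le J-1$. The Hellinger bound $(\sqrt q-\sqrt{p'})^2\le\mathrm{kl}(q\|p')$ gives $\sqrt{p_j}\le\sqrt\alpha\,(\sqrt{p_{j+1}}+\sqrt{\kappa_j})$. Iterating,

$$\sqrt{p_0}\le\alpha^{(J-1)/2}\sqrt{p_{J-1}}+\sum_{j=0}^{J-2}\alpha^{(j+1)/2}\sqrt{\kappa_j}<v.$$

Thus $p_0<\min\{\alpha,v^2\}$, which proves (17). The hypothesis of (17) holds with probability $1-A_0(\min\{\alpha,v^2\})$, and (8) follows.

**Part (c).** On $[0,\alpha]$, let $H(z)=\mathrm{kl}(z/\alpha\|z)$. This function is continuous and convex, with $H(0)=0$, $H(\alpha)=\log(1/\alpha)$, and $H(z)>0$ for $z>0$. It is therefore strictly increasing, which gives the unique root. Write

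$$H(z)=\frac z\alpha\log\frac1\alpha+\Big(1-\frac z\alpha\Big)\log\frac{1-z/\alpha}{1-z}.$$

The second term is nonpositive. It is at least $z-z/\alpha$, by the inequality $x\log(x/y)\ge x-y$. This gives both bounds on $z_\kappa$.

For $0<z\le\alpha$, the sign of $\psi_\kappa(z)-z$ is the sign of $H(z)-\kappa$. Every orbit of the continuous nondecreasing map $\psi_\kappa$ is monotone and converges to a fixed point.

If $0<\kappa<\log(1/\alpha)$, the fixed points are $0$, $z_\kappa$, and $e^{-\kappa}>\alpha$. Orbits starting below $z_\kappa$ tend to $0$, and those starting above it tend to $e^{-\kappa}$. Continuity of $A_0$ at $z_\kappa$ means that $p_0\ne z_\kappa$ almost surely. Bounded convergence gives the stated limit.

If $\kappa>\log(1/\alpha)$, then $\psi_\kappa(z)<z$ for every $z\in(0,1]$. All orbits tend to zero, so the regret tends to one. □

### C.2 Averaged errors

*Proof of Theorem 4.2.* We may assume that all $\bar\kappa_j$ are finite. Apply (17) at each $(S,U)$, using the errors $\kappa_j^S$. It gives $1-p_J\le\kappa_{J-1}^S$ unless one of the following events occurs:

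1. $p_0<u$;
2. $\kappa_j^S>\log(1/\alpha)$ for some $j\le J-2$;
3. $\sum_{j\le J-2}\alpha^{(j+1)/2}\sqrt{\kappa_j^S}>\sqrt u-\alpha^{J/2}$.

The first event has probability $A_0(u)$. Markov's inequality bounds the probability of the second by the third term of (9). By Minkowski, the sum in the third event has $L^2$ norm at most $\sum_{j\le J-2}\alpha^{(j+1)/2}\sqrt{\bar\kappa_j}$. Markov's inequality for its square gives the last term. This proves (9).

For the rate, take $u=\max\{4\alpha^J,\kappa^{\beta/(\beta+1)}\}$. If $u>1$, then $4\alpha^J>1$ and the claim holds with $c\ge4^{1/\beta}$. Otherwise $\sqrt u-\alpha^{J/2}\ge\sqrt u/2$, and the last term of (9) is at most $4\alpha(1-\sqrt\alpha)^{-2}\kappa^{1/(\beta+1)}$. Envelope (2) bounds the first term, and the remaining two are $O(J\kappa)$.

**Lower bound.** Use the two-armed environment with $\pi_0(s)=s^\beta$, and put $\ell=\log(2/\alpha)$. Say that a scenario is *degraded from iteration $i$* if

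$$\pi_{j+1}(s)=\tfrac\alpha2\,\sigma(\pi_j(s))\qquad\text{for all }j\ge i.$$

All other updates are exact, meaning $\pi_{j+1}(s)=\sigma(\pi_j(s))$.

After a degraded update, the scenario's regret is at least $1/2$, and $\sigma(\pi_{j+1}(s))=\sigma(\pi_j(s))/2$. Since $\mathrm{kl}(q\|\alpha q/2)\le q\ell$,

$$\kappa_j^s\le2^{-(j-i)}\sigma(\pi_i(s))\,\ell\qquad(j\ge i).$$

Consider three rules.

1. Degrade no scenario. Then $r_J=C(\alpha^J)=\frac\beta{\beta+1}\alpha^{J/\beta}$.
2. Degrade all $s\le s_0=\min\{1,(\alpha\kappa/\ell)^{1/(\beta+1)}\}$ from iteration $0$. Then $\bar\kappa_j\le s_0^{\beta+1}\ell/\alpha\le\kappa$ and $r_J\ge s_0/2$.
3. With $\zeta=\kappa/(2\ell)$, degrade $(i\zeta,(i+1)\zeta]\cap(0,1)$ from iteration $i$, for each $i\ge0$. Then $\bar\kappa_j\le2\zeta\ell=\kappa$ and $r_J\ge\frac12\min\{1,J\zeta\}$.

The largest of these three regrets has the claimed order. □

### C.3 The noisy-observation model

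*Proof of Proposition 4.1.* By symmetry, the KL error $\kappa_j$ is the same in both scenarios. The zero-regret event has probability $1-r_j\ge1/2\ge\alpha$, so the elite law is $P_j^s$ conditioned on that event. Its divergence from $P_j^s$ is $-\log(1-r_j)$.

Maximum likelihood minimizes the average divergence over a class containing the current policy. Hence

$$\kappa_j\le-\log(1-r_j)\le\log2\le\log(1/\alpha),$$

and (8) applies. Since $p_0=1/2\ge\alpha$, the $A_0$ term vanishes. The bound is therefore $1-e^{-\kappa_{J-1}}\le r_{J-1}$, and it is at least $r_J$ by Theorem 4.1. □
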